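# In High Dimension, Every Private Sketch Is Itself a Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocki, Blum, Datta and Sheffet showed that a random projection of an $n\times d$ matrix $A$ can be published privately, when neighboring matrices differ in one row by a vector of norm at most $1$. We prove a converse. Every private mechanism that answers questions about $Ax$, for a direction $x$ chosen by the user, can be simulated by multiplying $A$ by a *data-independent* random matrix and adding Gaussian noise. The simulation keeps $\epsilon$ and nearly keeps $\delta$ and the accuracy, provided $d$ is a large enough polynomial in the other parameters.

We use the converse to find the optimal error for the directional standard deviation $\|Ax\|_2$. When $n$, $d$ and $1/\delta$ are polynomially related and $\delta\le\epsilon^2$, the best additive error compatible with relative error $\eta\le 1/2$ is $\Theta\big(\sqrt{\log\min\{n,1/\eta\}\cdot\log(1/\delta)}/\epsilon\big)$.

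We also show that $\ell_2$ is the only $\ell_p$ norm with a dimension-free guarantee. In high dimension, with constant relative error, the optimal additive error for $\|Ax\|_p$ grows with $n$ with exponent $\frac{p-2}{2p(p-1)}$ if $p$ is an even integer, and with exponent $\frac1p$ otherwise.

## 1 Introduction

Suppose a curator holds a matrix $A$ with one row for each of $n$ individuals. She publishes a single private summary, from which a user with a unit vector $x\in\mathbb R^d$ tries to learn how the data are spread along $x$. Blocki, Blum, Datta and Sheffet [BBDS12] found that the Johnson–Lindenstrauss (JL) transform provides such a summary. It estimates $\|Ax\|_2^2$ with relative error $\eta$ and an additive error that depends on neither $n$ nor $d$.

Their mechanism uses very little of the curator's power. Its output can be generated from $BA+N$, where $N$ is Gaussian noise and $B$ is drawn without looking at the data. The curator could instead cluster the rows, choose projections adaptively, or sample a synthetic database with the exponential mechanism. This raises a question: *is there anything about $Ax$ that a private summary can convey and a noisy random projection cannot?*

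We show that in high dimension there is not. From an arbitrary private mechanism we extract a random matrix $B$ for which $BA+N$ is essentially as private and as accurate. The mechanism may be nonlinear and inefficient, and the user may want any function of $Ax$. A lower bound for all mechanisms thus becomes a calculation about one Gaussian observation. We carry out two such calculations.

The first concerns $\|Ax\|_2$. After taking square roots, the additive error in [BBDS12] grows like $\eta^{-1/2}$. We show that the optimal dependence is $\sqrt{\log(1/\eta)}$, until it saturates at $\sqrt{\log n}$. In particular, a dimension-free guarantee requires some relative error.

The second concerns $\|Ax\|_p$. One might expect $p$-stable projections to extend [BBDS12] to $p<2$. In fact, for $p=1$ every private summary has error $n^{1-o(1)}$, although a single query can be answered with error $O(1/\epsilon)$. The optimal error is $n^{1/3-o(1)}$ for $p=3$, and drops to about $n^{1/12}$ for $p=4$.

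**Our technique.** Consider a database with a single row $a=G+zx$. Here $G$ is a standard Gaussian vector, $x$ is a random direction, and $z$ is a number. The projection $\langle a,x\rangle$ is $z$ plus a little noise.

When $|z|\ll d^{1/4}$, almost the same pair $(a,x)$ can be generated in the opposite order. First draw a standard Gaussian $a$, and then let $x$ be the direction of $za/\sqrt d+\xi$, with $\xi$ fresh Gaussian noise. The roles have now been exchanged: *the database is a random projection, and the query is a noisy linear sketch of $z$.*

The user sees only the mechanism's output, so we would like to replace $a$ by its conditional mean given that output. This can fail. If the output is $a$ with a random sign, the conditional mean is zero, but the user still learns about $|z|$. We repair this by also revealing a very noisy copy of the database. At a suitable noise level the copy costs almost no privacy, and the conditional mean captures everything the user can exploit.

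**Organization.** Section 2 fixes notation and Section 3 proves the converse. Sections 4 and 5 treat $p=2$ and $p\ne2$. Section 6 lists open problems, and the appendix proves two elementary facts.

### 1.1 Related Work

The privacy analysis of [BBDS12] was sharpened by Sheffet [She15]. Fast variants were studied by Upadhyay [Upa14] and Lev et al. [LSS+26]. Kenthapadi et al. [KKMM13] added Gaussian noise to a public projection in order to estimate distances. They suggested using logarithmically many projections, each tuned to one range of distances, and our upper bound in Section 4 follows that suggestion. We know of no earlier lower bound for the per-query matrix problem of [BBDS12] that grows with $n$ or $d$.

For *linear* queries, mechanisms based on Gaussian noise are known to be nearly optimal [NTZ13, ENU20]. Wei, Bienstock and Polychroniadou [WBP26] show that Gaussian noise is asymptotically optimal among additive noises in high dimension. Our theorem allows arbitrary mechanisms and nonlinear functions of $Ax$. Its closest analogue is the theorem of Li, Nguyen and Woodruff [LNW14] that turnstile streaming algorithms can be replaced by linear sketches. Their proof is algebraic and relies on a space bound.

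Revealing a little side information to remove correlations is known as pinning [Mon08, RT12]. The Gaussian version we adapt is due to Eldan [Eld20] and to El Alaoui and Montanari [EM22]. Our use of it is related to Reeves's conditional central limit theorem for random projections [Ree17].

Moment matching, and the special role of even $p$, come from the work of Lepski, Nemirovski and Spokoiny [LNS99] on estimating norms in white noise. Even $p$ is also special for the size of non-private subspace sketches [LWW20]. In our setting the measurement matrix is chosen by the algorithm, so the lower bound must hold for every such matrix.

## 2 Definitions, Preliminaries and Notation

**Privacy and utility.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Inputs are arbitrary real $n\times d$ matrices, which we do not center. As in [BBDS12], $A$ and $A'$ are *neighbors* if $A'-A=e_iv^{\mathsf T}$ with $\|v\|\le1$.

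Two random variables are *$(\epsilon,\delta)$-close* if every event has probability, under either one, at most $e^\epsilon$ times its probability under the other plus $\delta$. An algorithm $\mathsf{ALG}$ is *$(\epsilon,\delta)$-differentially private* if its outputs on neighbors are $(\epsilon,\delta)$-close. We assume $0<\epsilon\le1$, $\delta\le 1/2$, and that all spaces are standard Borel.

A *mechanism* consists of $\mathsf{ALG}$ and a possibly randomized estimator $\mathsf{EST}$. It answers a unit vector $x$ with $\mathsf{EST}(\mathsf{ALG}(A),x)$.

**Definition 2.1.** A *task* specifies, measurably, which answers are correct for each $z\in\mathbb R^n$. A mechanism solves it with failure probability $\nu$ if, for every $A$ and every unit $x$, its answer is correct for $Ax$ with probability at least $1-\nu$. It gives an *$(\eta,\tau,\nu)$-approximation for $\ell_p$-queries* if this holds when the correct answers are those within $\eta\|z\|_p+\tau$ of $\|z\|_p$.

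**Noisy projections.** A vector or matrix is *standard* if its entries are iid $\mathcal N(0,1)$. The letters $G,N,W,\xi,\zeta$ denote standard vectors and matrices, drawn independently unless stated otherwise.

**Definition 2.2.** Let $B$ be a random matrix with $n$ columns whose distribution does not depend on the input. Its *noisy projection* is the algorithm $A\mapsto(B,\,BA+N)$. We call $B$ *$\mu$-bounded* if all its columns always have norm at most $\mu$.

Multiplying by $x$ gives the user the pair $(B,\,Bz+\xi)$, where $z=Ax$. The projected matrix of [BBDS12] has iid rows with law $\mathcal N(0,A^{\mathsf T}A+w^2I)$. It is therefore distributed as $w(BA+N)$ with $B=G/w$.

**Gaussian distribution.** We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the following bounds, where $g\in\mathbb R^k$ is standard:
$$\mathrm{TV}\big(\mathcal N(a,I),\mathcal N(b,I)\big)\le\frac{\|a-b\|}2,\qquad \mathbb E\Big(\frac{\|g\|}{\sqrt k}-1\Big)^2\le\frac2k. \tag{1}$$
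Set $\mu_0=\epsilon/\sqrt{2\ln(1.25/\delta)}$. If $\|F(A)-F(A')\|\le\mu_0$ for all neighbors, then $F(A)+N$ is $(\epsilon,\delta)$-differentially private [DR14]. This is the Gaussian mechanism.

Our main tool is the I-MMSE formula, applied conditionally.

**Theorem 2.3 ([GSV05]).** *Let $V$ be a random vector with finite second moment, and let $\xi$ be independent of $(V,F)$. The function $e(s)=\mathbb E\|V-\mathbb E[V\mid F,\sqrt sV+\xi]\|^2$ is nonincreasing, and $I(V;V+\xi\mid F)=\frac12\int_0^1e(s)\,ds$.*

## 3 Extracting a Random Projection

### 3.1 The Algorithm

Fix a mechanism, a radius $R\ge1$, and tolerances $\alpha,\sigma\in(0,1]$. Assume that
$$d\ge 16\,nR^6/(\alpha^4\sigma^6). \tag{2}$$
Put $T=(\alpha\sigma/2R)^2$ and $h=R^2/(\sigma^2d)$. For a standard $n\times d$ matrix $H$ and $O=\mathsf{ALG}(\sigma H)$, define
$$\operatorname{mmse}(t)=\mathbb E\big\|H-\mathbb E[H\mid O,\sqrt tH+W]\big\|^2 .$$
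The interval $[0,T]$ contains more than $T/h$ multiples of $h$. Over these points, the differences $\operatorname{mmse}(t)-\operatorname{mmse}(t+h)$ sum to at most $\operatorname{mmse}(0)\le nd$. We may therefore fix $t\le T$ with
$$\operatorname{mmse}(t)-\operatorname{mmse}(t+h)\le ndh/T. \tag{3}$$

> **Algorithm 1: Sampling the projection**
> 1. Draw a standard $n\times d$ matrix $H$.
> 2. Set $O=\mathsf{ALG}(\sigma H)$ and $S=\sqrt tH+W$.
> 3. Return the $d\times n$ matrix $B=\mathbb E[H\mid O,S]^{\mathsf T}/(\sigma\sqrt d)$.

> **Algorithm 2: Answering a query from $B$ and $y=Bz+\xi$**
> 1. Draw $O$ from its conditional distribution given $B$ in Algorithm 1.
> 2. Return $\mathsf{EST}(O,\,y/\|y\|)$.

**Theorem 3.1.** *If $\mathsf{ALG}$ is $(\epsilon,\delta)$-differentially private, then the noisy projection of $B$ is $(\epsilon,\,\delta+(1+e^\epsilon)\alpha)$-differentially private.*

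**Theorem 3.2.** *Suppose the mechanism solves a task with failure probability $\nu$, and let $\|z\|\le R$. The answer of Algorithm 2 can be coupled with a standard $\zeta\in\mathbb R^n$ so that it is correct for $z+\sigma\zeta$ with probability at least $1-\nu-\alpha$.*

**Comment.** The original algorithm is run only on pure noise. The real data enter through the *query* handed to $\mathsf{EST}$. Some condition like (2) is necessary: for $d=1$ the Laplace mechanism answers $\ell_1$-queries with error $O(1/\epsilon)$, which Section 5 shows a noisy projection cannot do.

Both theorems follow by comparing two distributions on triples $(O,S,g)$, where $g\in\mathbb R^d$. We always write $x=g/\|g\|$.

- In $\mathsf{Real}(z)$, the vector $g$ is standard, $O=\mathsf{ALG}(\sigma G+zx^{\mathsf T})$, and $S=\sqrt tG+W$.
- In $\mathsf{Lin}(z)$, the variables $O,S,B$ come from Algorithm 1, and $g=Bz+\xi$.

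**Claim 3.3.** *If $\|z\|\le R$, then $\mathrm{TV}(\mathsf{Real}(z),\mathsf{Lin}(z))\le\alpha$.*

*Proof of Theorem 3.2 based on Claim 3.3.* In $\mathsf{Real}(z)$, the input $A=\sigma G+zx^{\mathsf T}$ satisfies $Ax=z+\sigma\zeta$, where $\zeta=Gx$ is standard. So $\mathsf{EST}(O,x)$ is correct for $z+\sigma\zeta$ with probability at least $1-\nu$.

In $\mathsf{Lin}(z)$, the variables $O$ and $g$ are independent given $B$. There $\mathsf{EST}(O,x)$ has the same law as the answer of Algorithm 2. By the claim, the two answers can be coupled to agree with probability at least $1-\alpha$. ∎

*Proof of Theorem 3.1 based on Claim 3.3.* Given $G,W,g$, the inputs to $\mathsf{ALG}$ in $\mathsf{Real}(0)$ and $\mathsf{Real}(e_i)$ are neighbors. These two distributions are thus $(\epsilon,\delta)$-close. By the claim, $\mathsf{Lin}(0)$ and $\mathsf{Lin}(e_i)$ are $(\epsilon,\delta')$-close, with $\delta'=\delta+(1+e^\epsilon)\alpha$. Since $B$ is a function of $(O,S)$,
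$$(B,\xi)\ \text{ and }\ (B,\,Be_i+\xi)\ \text{ are $(\epsilon,\delta')$-close.} \tag{4}$$
Now let $A'=A+e_iv^{\mathsf T}$ with $\|v\|\le1$. The randomized map
$$(B,y)\mapsto\big(B,\ BA+yv^{\mathsf T}+N(I-vv^{\mathsf T})^{1/2}\big)$$
sends the two pairs in (4) to the noisy projections of $A$ and $A'$. ∎

*Proof of Claim 3.3.* Let $u=z/(\sigma\sqrt d)$, so that $\|u\|^2\le h$. We pass through three hybrids. Each sets $O=\mathsf{ALG}(\sigma H)$ and $S=\sqrt tH+W$, and they differ only in the law of $(H,g)$:

1. $g$ is standard and $H=G+zx^{\mathsf T}/\sigma$.
2. $g$ is standard and $H=G+ug^{\mathsf T}$.
3. $H$ is standard and $g=H^{\mathsf T}u+\xi$.

We show that each of the four steps costs at most $\alpha/4$.

*From $\mathsf{Real}(z)$ to hybrid 1.* Given $G$ and $g$, the only change is that the mean of $S$ moves by $\sqrt t\,zx^{\mathsf T}/\sigma$. By (1), the cost is at most $\sqrt TR/(2\sigma)=\alpha/4$.

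*From hybrid 1 to hybrid 2.* Given $g$, the mean of $H$ moves a distance of at most $(R/\sigma)\big|\|g\|/\sqrt d-1\big|$. By (1) and (2), the cost is at most $R/(\sigma\sqrt d)\le\alpha/4$.

*From hybrid 2 to hybrid 3.* In both hybrids, the $d$ pairs $(a,\gamma)$ formed by a column of $H$ and the matching entry of $g$ are iid. Their densities are
$$(2\pi)^{-\frac{n+1}2}e^{-(\gamma^2+\|a-\gamma u\|^2)/2}\qquad\text{and}\qquad(2\pi)^{-\frac{n+1}2}e^{-(\|a\|^2+(\gamma-\langle u,a\rangle)^2)/2}.$$
The logarithm of the ratio is $(\langle u,a\rangle^2-\gamma^2\|u\|^2)/2$. Its mean under the first density is $\|u\|^4/2$. The total divergence is thus at most $dh^2/2$, and the cost is at most $h\sqrt d/2\le\alpha/4$.

*From hybrid 3 to $\mathsf{Lin}(z)$.* The pair $F=(O,S)$ has the same law in both. We work in hybrid 3 and put $V=H^{\mathsf T}u$, so that $\mathbb E[V\mid F]=Bz$. The divergence between the two distributions is
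$$\Delta=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(V+\xi\mid F)\,\big\|\,\mathcal N(Bz,I)\big).$$
In the notation of Theorem 2.3, the chain rule gives
$$\Delta+I(V;V+\xi\mid F)=\mathbb E\,\mathrm{KL}\big(\mathcal N(V,I)\,\|\,\mathcal N(Bz,I)\big)=e(0)/2 .$$
By that theorem the mutual information is at least $e(1)/2$. Since conditional expectations are orthogonal projections,
$$2\Delta\le e(0)-e(1)=\mathbb E\big\|\mathbb E[V\mid F,g]-\mathbb E[V\mid F]\big\|^2\le h\,\mathbb E\big\|\mathbb E[H\mid F,g]-\mathbb E[H\mid F]\big\|^2 .$$
The last expectation equals $\operatorname{mmse}(t)-\mathbb E\|H-\mathbb E[H\mid F,g]\|^2$.

To bound it, take a second noisy copy $S'=\sqrt hH+W'$. The vector $S'^{\mathsf T}u/\sqrt h$ is $V$ plus Gaussian noise of covariance $(\|u\|^2/h)I\preceq I$. Hence $g$ can be generated from $S'$ by adding independent noise. Moreover, a rotation turns $(S,S')$ into $\sqrt{t+h}\,H+W''$ together with an independent standard matrix. Therefore
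$$\mathbb E\|H-\mathbb E[H\mid F,g]\|^2\ge\mathbb E\|H-\mathbb E[H\mid O,S,S']\|^2=\operatorname{mmse}(t+h).$$
Now (3) gives $2\Delta\le ndh^2/T$. By Pinsker's inequality and (2), the cost is at most
$$\frac h2\sqrt{\frac{nd}T}=\frac{R^3\sqrt n}{\alpha\sigma^3\sqrt d}\le\frac\alpha4 .\qquad ∎$$

### 3.2 Bounding the Columns

Privacy forces the columns of $B$ to be short. This gives the form of the converse that we use for lower bounds.

**Corollary 3.4.** *Let $p,R\ge1$, $0\le\eta\le1$, $0<\mu\le1$ and $\beta>0$ satisfy*
$$d\ge16n^7R^6\beta^{-10}\qquad\text{and}\qquad 360\,n\beta e^{4/\mu^2}\le1 .$$
*Suppose an $(\epsilon,\epsilon\beta/2)$-differentially private mechanism gives an $(\eta,\tau,1/3)$-approximation for $\ell_p$-queries, and put $\tau'=2\epsilon\tau+2$. Then there are a $\mu$-bounded $B$ and an estimator with the following property. For every $\|z\|\le R$, the estimate computed from $(B,Bz+\xi)$ is within $\eta\|z\|_p+\tau'$ of $\|z\|_p$ with probability at least $0.65$.*

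*Proof.* Let $k=\lfloor1/\epsilon\rfloor$. Run the mechanism on $kA$ and divide its answers by $k$. The result has additive error at most $2\epsilon\tau$, and by group privacy it is $(1,\beta)$-differentially private.

Apply the two theorems with $\alpha=\beta$ and $\sigma=\beta/n$. By Markov's inequality, $\|\sigma\zeta\|_p\le\|\sigma\zeta\|_1\le1$ except with probability $\beta$. So Algorithm 2 has the stated accuracy except with probability $1/3+2\beta$.

Let $b=Be_i$, $q=\Pr[\|b\|>\mu]$, and $\omega=\Pr[\mathcal N(0,1)>2/\mu]\ge e^{-4/\mu^2}$. Consider the event that $\|b\|>\mu$ and $\langle y,b\rangle/\|b\|>2/\mu$. For $y=\xi$ it has probability $q\omega$. For $y=b+\xi$ it has probability at least
$$q\Pr[\mathcal N(\mu,1)>2/\mu]\ge e^{3/2}q\omega .$$
By (4), $(e^{3/2}-e)q\omega\le5\beta$, and so $q\le5\beta e^{4/\mu^2}$.

Replace $B$ by $0$ whenever some column is longer than $\mu$. The total failure probability is at most $1/3+6n\beta e^{4/\mu^2}\le0.35$. ∎

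## 4 Publishing Directional Standard Deviations

### 4.1 The Algorithm and a Matching Lower Bound

A single projection is tuned to one scale of $\|Ax\|$. We publish one for each scale and let the user choose among them. In this section $0\le\eta\le1/2$, with $1/0=\infty$.

> **Algorithm 3: Outputting projections at all scales**
> 1. Set $m=\min\{n,d\}$, $J=\lceil\log_2\min\{\sqrt m,1/\eta\}\rceil$ and $w=\sqrt{640(J+1)}$.
> 2. For $j=0,\dots,J$, set $w_j=2^jw$ and $r_j=320\cdot4^j$. Draw an $r_j\times n$ matrix $M_j$ of random signs and publish $Y_j=\mu_0M_jA/w_j+N_j$.
> 3. Let $F=A$ if $n\le d$, and $F=(A^{\mathsf T}A)^{1/2}$ otherwise. Publish $Y_*=\mu_0F/2+N_*$.

> **Algorithm 4: Approximating $\|Ax\|$**
> 1. Set $Q_j=w_j^2(\|Y_jx\|^2/r_j-1)$ and $Q_*=4(\|Y_*x\|^2-m)$.
> 2. Set $\hat t=\sqrt{Q_0+w^2}$. If $\hat t<2w$, return $0$. Otherwise let $j=\lfloor\log_2(\hat t/w)\rfloor$.
> 3. If $j\le J$, set $Q=Q_j$. If $j>J$, set $Q=Q_J$ when $1/\eta\le\sqrt m$, and $Q=Q_*$ otherwise.
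> 4. Return $\sqrt{\max\{Q,0\}}/\mu_0$.

**Theorem 4.1.** *This mechanism is $(\epsilon,\delta)$-differentially private and gives an $(\eta,\tau,1/3)$-approximation for $\ell_2$-queries with*
$$\tau=O\Big(\tfrac1\epsilon\sqrt{\log(1+\min\{n,d,1/\eta\})\cdot\log(1/\delta)}\Big).$$

**Theorem 4.2.** *Let $D=\min\{d,\epsilon/\delta\}$ exceed a sufficiently large constant. Every $(\epsilon,\delta)$-differentially private mechanism that gives an $(\eta,\tau,1/3)$-approximation for $\ell_2$-queries has*
$$\tau=\Omega\Big(\tfrac1\epsilon\sqrt{\log(1+\min\{n,D,1/\eta\})\cdot\log D}\Big).$$

*Proof of Theorem 4.1.* Fix the matrices $M_j$. Each $Y_j$ has squared sensitivity $\mu_0^2r_j/w_j^2=\mu_0^2/(2J+2)$. The Araki–Yamagami inequality [AY81] states that
$$\|(A^{\mathsf T}A)^{1/2}-(A'^{\mathsf T}A')^{1/2}\|\le\sqrt2\,\|A-A'\|,$$
so $Y_*$ has squared sensitivity at most $\mu_0^2/2$. The total is at most $\mu_0^2$, which proves privacy.

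Let $t=\mu_0\|Ax\|$. The entries of $Y_jx$ are iid, with variance $1+t^2/w_j^2$ and fourth moment at most three times the squared variance. By Chebyshev's inequality, each of the bounds
$$|Q_j-t^2|\le(w_j^2+t^2)/2^{j+2} \tag{5}$$
holds with probability at least $0.9$. Assume (5) holds for index $0$. If $\hat t<2w$, then $t\le3w$ and we are done.

Otherwise $t^2\ge2.2w^2$, and hence $t/2\le\hat t\le2t$. The estimates other than $Q_0$ are independent of $\hat t$, and $|\sqrt{\max\{Q,0\}}-t|\le|Q-t^2|/t$. In each of the following cases, the stated bound on this error holds with probability at least $0.9$.

- If $j\le J$, then $t/4\le w_j\le2t$. By (5) the error is at most $\frac w4(w_j/t+t/w_j)\le2w$.
- If $j>J$ and $1/\eta\le\sqrt m$, then $t\ge w_J$. By (5) the error is at most $t/2^J\le\eta t$.
- In the remaining case $t\ge w_J\ge\sqrt m$. The estimate $Q_*$ has mean $t^2$ and variance $16(2m+t^2)\le48t^2$, so the error is at most $\sqrt{480}\le w$.

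Thus $\tau=3w/\mu_0$ suffices. ∎

The lower bound shows that every mechanism pays separately for each scale.

*Proof of Theorem 4.2.* Set $\beta=D^{-1/20}$, $R=1/\beta$ and $\mu=4/\sqrt{\ln(1/\beta)}$. By fixing surplus rows to zero, we may assume $n\le\beta^{-1/2}$. This changes the claimed bound by only a constant factor.

For large $D$, Corollary 3.4 applies. It suffices to prove
$$\tau'^2\mu^2=\Omega\big(\log(1+\min\{n,1/\eta\})\big), \tag{6}$$
since $1/\mu$ is large enough to absorb the additive $2$ in $\tau'$. We may assume $\tau'\le\beta^{-1/2}/5$, as otherwise (6) is immediate. Put $K=\min\{\sqrt n/7,1/\eta\}$. Then $5\tau'$ and $(K+1)\tau'$ are both at most $R$.

The estimator distinguishes $z=0$ from $z=5\tau'e_1$ with advantage at least $0.3$. By (1) this forces $\tau'\mu\ge0.12$, which proves (6) when $K$ is bounded.

For larger $K$, let $P_t$ be the law of $(B,Bz+\xi)$ when $z\sim\mathcal N(0,t^2I/n)$. Let $t\le K\tau'$. By (1), $\|z\|$ is within $\tau'$ of $t$ except with probability $2/49$. Since $\eta t\le\tau'$, the estimate is within $4\tau'$ of $t$ with probability at least $0.6$. Consequently, if $t'=t+9\tau'\le K\tau'$, then $\mathrm{TV}(P_{t'},P_t)\ge0.2$ and $\mathrm{KL}(P_{t'}\|P_t)\ge0.08$.

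Let $\lambda_i$ be the eigenvalues of $BB^{\mathsf T}/n$. They sum to at most $\mu^2$. Given $B$, the observation under $P_t$ is a centered Gaussian whose covariance has eigenvalues $1+t^2\lambda_i$. With $a_i=(t'^2-t^2)\lambda_i/(1+t^2\lambda_i)$, we get
$$\mathrm{KL}(P_{t'}\|P_t)=\tfrac12\,\mathbb E\sum_i\big(a_i-\ln(1+a_i)\big)\le\tfrac14\,\mathbb E\sum_ia_i^2 .$$
If also $t\ge9\tau'$, then $t'^2-t^2\le27\tau't$. Hence
$$0.08\le183\,\tau'^2\;\mathbb E\sum_i\lambda_i\cdot\frac{t^2\lambda_i}{(1+t^2\lambda_i)^2}. \tag{7}$$

Sum (7) over $t=9\tau'2^j$ for $0\le j<L=\lfloor\log_2(K/9)\rfloor$. For every $s>0$,
$$\sum_{j\in\mathbb Z}\frac{4^js}{(1+4^js)^2}\le\sum_{j\in\mathbb Z}\min\Big\{4^js,\frac1{4^js}\Big\}\le\frac83 .$$
We obtain $0.08L\le488\,\tau'^2\mu^2$, which proves (6). ∎

### 4.2 Comparison with Other Algorithms

The two theorems match whenever $n$, $d$ and $1/\delta$ are polynomially related and $\delta\le\epsilon^2$. Table 1 compares the available methods in this regime, for $\eta\ge1/n$.

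| Method | Additive error for $\lVert Ax\rVert$ | Relative error | Interactive? |
|---|---|---|---|
| Laplace noise, one query | $O(1/\epsilon)$ | $0$ | yes |
| Gaussian noise on each entry | $\tilde O(n^{1/4}/\epsilon)$ | $0$ | no |
| JL [BBDS12] | $\tilde O(1/(\epsilon\sqrt\eta))$ | $\eta$ | no |
| **Optimal** | $\Theta(\sqrt{\log(1/\eta)\log n}/\epsilon)$ | $\eta$ | no |
| **Optimal** | $\Theta(\log n/\epsilon)$ | $0$ | no |

*Table 1: Mechanisms for directional standard deviations.*

## 5 Publishing Other Directional Moments

Fix $p\ge1$ with $p\ne2$, and fix $0<\eta<1$. Constants in this section may depend on both. Since $\eta$ may be close to $1$, the lower bounds cover every constant approximation factor. Define
$$\theta(p)=\begin{cases}\dfrac{p-2}{2p(p-1)}&\text{if $p$ is an even integer,}\\[2mm] 1/p&\text{otherwise.}\end{cases}$$

**Theorem 5.1.** *There is an $(\epsilon,\delta)$-differentially private $(\eta,\tau,1/3)$-approximation for $\ell_p$-queries with $\tau=O(n^{\theta(p)}\log(1/\delta)/\epsilon)$.*

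**Theorem 5.2.** *Let $n$ be large, $d\ge n^{24}$ and $\delta\le\epsilon/(40000n)$. Consider any $(\epsilon,\delta)$-differentially private $(\eta,\tau,1/3)$-approximation for $\ell_p$-queries. If $p$ is an even integer, then $\tau=\Omega(n^{\theta(p)}/\epsilon)$. Otherwise $\tau=\Omega(n^{\theta(p)-\gamma}/\epsilon)$ for every fixed $\gamma>0$.*

**Comment.** For smaller $d$, using only $\lfloor d^{1/24}\rfloor$ rows still gives $\tau\ge\min\{n,d\}^{\Omega(1)}/\epsilon$. So the dimension-free guarantee of [BBDS12] has no analogue for any $p\ne2$, even when $n\gg d$.

*Proof of Theorem 5.1.* Publishing $A+N/\mu_0$ gives error $O(n^{1/p}/\mu_0)$ by the triangle inequality. It remains to treat even $p\ge4$.

Set $q=c\,n^{-(p-2)/(p-1)}$ and $r=\lceil\lambda/q\rceil$, for a small constant $c$ and a large constant $\lambda$. Let $M$ be a $pr\times n$ matrix whose entries are independently a random sign with probability $q$, and $0$ otherwise. By a Chernoff bound, any fixed column has $O(\log(1/\delta))$ nonzero entries except with probability $\delta/2$. Hence $MA+wN$ is $(\epsilon,\delta)$-differentially private for some $w=O(\log(1/\delta)/\epsilon)$.

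Let $z=Ax$ and $t=\|z\|_p$. The entries of $(MA+wN)x$ are iid copies of a variable $Y$. Cumulants add over independent summands, so the $p$-th cumulant of $Y$ is $\kappa t^p$. Here $\kappa=q+O(q^2)\ge q/2$ is the $p$-th cumulant of an entry of $M$.

By the moment–cumulant formula, $p$ copies of $Y$ give the unbiased estimate
$$U=\sum_{\{\pi_1,\dots,\pi_k\}}(-1)^{k-1}(k-1)!\prod_{l=1}^kY_l^{|\pi_l|}$$
of $\kappa t^p$, where the sum is over partitions of $\{1,\dots,p\}$. Hölder's inequality gives $\mathbb EU^2=O(\mathbb EY^{2p})$.

Rosenthal's inequality [Ros70] states that $\mathbb E(\sum Z_i)^{2p}=O\big((\sum\mathbb EZ_i^2)^p+\sum\mathbb EZ_i^{2p}\big)$ for independent centered $Z_i$. Using $\|z\|_2^{2p}\le n^{p-2}t^{2p}$ and $q^{p-1}n^{p-2}\le1$, we get
$$\mathbb EY^{2p}=O\big(w^{2p}+q^p\|z\|_2^{2p}+q\|z\|_{2p}^{2p}\big)=O(w^{2p}+qt^{2p}).$$

Let $Q$ be the average of $U/\kappa$ over $r$ disjoint groups of entries. It has mean $t^p$ and variance $O\big((w^{2p}/q+t^{2p})/\lambda\big)$. For large $\lambda$, with probability at least $2/3$ we have $|Q-t^p|\le\eta^p(t^p+w^pq^{-1/2})$. In that case $\max\{Q,0\}^{1/p}$ is within $\eta t+wq^{-1/(2p)}$ of $t$, and $q^{-1/(2p)}=O(n^{\theta(p)})$. ∎

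For the lower bound we need two distributions with different $\ell_p$ norms that no $1$-bounded projection can tell apart. The following fact, proved in the appendix, supplies the distributions.

**Fact 5.3.** *Let $m\ge2$ be even, and suppose $p$ is not an even integer smaller than $m$. For every $\Lambda$ there are finitely supported real random variables $X,X'$ whose moments of order less than $m$ agree, and such that $\|X'\|_{L_p}\ge\Lambda\|X\|_{L_p}>0$.*

**Claim 5.4.** *Let $X,X'$ be finitely supported, with equal moments of order less than $m$, where $m\ge2$. Let $0<h\le1$. Let $z$ and $z'$ have iid coordinates distributed as $h(\zeta+X)$ and $h(\zeta+X')$. For every fixed $1$-bounded $B$,*
$$\mathrm{TV}(Bz+\xi,\ Bz'+\xi)\le C\big(\sqrt{nh^{2m-2}}+nh^{2m-2}\big),$$
*where $C$ depends only on $m$, $X$ and $X'$.*

*Proof of Theorem 5.2 based on Claim 5.4.* Apply Corollary 3.4 with $\mu=1$, $R=n$ and $\beta=1/(20000n)$. If $p$ is even, take $m=p$. Otherwise take an even $m$ with $1/(2m-2)<\min\{\gamma,1/p\}$.

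Take $X,X'$ from Fact 5.3, scaled so that $\|X\|_{L_p}=\|\zeta\|_{L_p}$. Put $a=\|\zeta+X\|_{L_p}$ and $a'=\|\zeta+X'\|_{L_p}$. Then $a'/a\ge(\Lambda-1)/2$, so for a large constant $\Lambda$ the gap $\Gamma=(1-\eta)a'-(1+\eta)a$ is positive.

Let $h=c\,n^{-1/(2m-2)}$, with $c$ small enough that the bound of Claim 5.4 is at most $0.1$. The same bound then holds for the joint laws with the random $B$. By the law of large numbers, with probability $1-o(1)$ both $z$ and $z'$ have Euclidean norm at most $R$, and
$$\|z\|_p=(a+o(1))hn^{1/p},\qquad\|z'\|_p=(a'+o(1))hn^{1/p}.$$
If $\tau'\le\Gamma hn^{1/p}/3$, the estimator distinguishes the two cases with advantage $0.3-o(1)$, a contradiction. Hence
$$2\epsilon\tau+2=\Omega\big(n^{\frac1p-\frac1{2m-2}}\big).$$
The exponent is positive. It equals $\theta(p)$ for even $p$ and exceeds $1/p-\gamma$ otherwise. ∎

Replacing the coordinates one at a time would bound the distance in Claim 5.4 by $O(nh^m)$, which gives nothing for even $p$. We gain by showing that the effects of different coordinates are nearly orthogonal. The tool is the next fact, also proved in the appendix.

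**Fact 5.5.** *If $f$ is the density of a random vector plus independent standard noise, then for all $k\ge1$ and all vectors $v_i$,*
$$\Big\|\sum_i\partial_{v_i}^kf\Big\|_{L_1}\le\Big(k!\sum_{i,j}\langle v_i,v_j\rangle^k\Big)^{1/2}.$$

*Proof of Claim 5.4.* The Gaussian part of $Bz+\xi$ has covariance $\Sigma=I+h^2BB^{\mathsf T}$. Multiplying by $\Sigma^{-1/2}$ turns the observation into $\sum_iX_iv_i+\xi$, where $v_i=h\Sigma^{-1/2}Be_i$ and $\|v_i\|\le h$.

The Gram matrix of the $v_i$ is $P=h^2B^{\mathsf T}\Sigma^{-1}B$, and $0\preceq P\preceq I$. For $k\ge m$ it follows that
$$\sum_{i,j}|P_{ij}|^k\le h^{2k-4}\operatorname{tr}P^2\le h^{2k-4}\operatorname{tr}P\le nh^{2m-2}. \tag{8}$$

Let $\rho_0,\rho_1$ be the laws of $X,X'$, and let $\rho_s=(1-s)\rho_0+s\rho_1$. Let $f_s$ be the density of $\sum_iX_iv_i+\xi$ when the $X_i$ are iid from $\rho_s$. Let $f_{s,i}$ be the same density with the $i$-th summand omitted. Then
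$$\frac{d}{ds}f_s=\sum_i\int f_{s,i}(\cdot-av_i)\,(\rho_1-\rho_0)(da). \tag{9}$$

Set $K=2m-2$ and $M_s(u)=\sum_{k<K}\frac{u^k}{k!}\int a^k\rho_s(da)$. We have $M_s(0)=1$, and $M_1-M_0$ is divisible by $u^m$. So there is a polynomial $Q_s(u)=\sum_{m\le k<K}c_k(s)u^k$ with
$$Q_sM_s\equiv M_1-M_0\pmod{u^K}.$$
Its coefficients are bounded uniformly in $s\in[0,1]$.

Write $D_i=-\partial_{v_i}$, and let $\approx$ denote equality up to $O(h^K)$ in $L_1$. Fact 5.5, applied to a single vector, gives $\|D_i^kf_{s,i}\|_{L_1}\le\sqrt{k!}\,h^k$. Terms of degree at least $K$ in $D_i$ are therefore negligible, and so are Taylor remainders of order $K$. Thus the $i$-th term of (9) is
$$\approx(M_1-M_0)(D_i)f_{s,i}\approx M_s(D_i)Q_s(D_i)f_{s,i}\approx\int\big(Q_s(D_i)f_{s,i}\big)(\cdot-av_i)\,\rho_s(da)=Q_s(D_i)f_s .$$

Every term is now expressed through the same density $f_s$. We can therefore sum over $i$ before taking norms. By Fact 5.5 and (8),
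$$\Big\|\frac d{ds}f_s\Big\|_{L_1}\le\sum_{m\le k<K}|c_k(s)|\,\Big\|\sum_iD_i^kf_s\Big\|_{L_1}+O(nh^K)=O\big(\sqrt{nh^{2m-2}}+nh^{2m-2}\big).$$
Integrating over $s$ proves the claim. ∎

## 6 Discussion and Open Problems

**The value of a curator.** When $p$ is not an even integer, the optimal exponent is attained by having each individual add noise to her own row. In the regime of Theorem 5.2, with $\delta$ inverse polynomial, a trusted curator saves a factor of only $n^{o(1)}$. What is this factor exactly?

**Dependence on $d$.** We have not optimized (2) or the exponent $24$. For $d=1$, nonlinear mechanisms are much better than projections. At what dimension does their advantage disappear?

**Bounded rows and graphs.** Our reduction runs the mechanism on long Gaussian rows, which the matrix model of [BBDS12] permits. It does not cover mechanisms that accept only rows in the unit ball, or only edge matrices of graphs. Is there a universal family of mechanisms for those inputs?

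**Efficiency.** Algorithm 1 computes a conditional expectation, and Algorithm 2 samples from a conditional distribution. Can an efficient mechanism always be replaced by an efficient projection and estimator?

## A Facts from Analysis

Both proofs use classical tools: divided differences and the orthogonality of Hermite polynomials.

**Proving Fact 5.3.** Let $\ell=m/2$. For a large number $b$ and $0\le j\le\ell$, put $c_j=\prod_{l\ne j}(b^j-b^l)^{-1}$, with $l$ ranging over $0,\dots,\ell$. Lagrange interpolation gives
$$\sum_jc_jb^{jk}=0\qquad(0\le k<\ell).$$
So the positive and negative parts of the signed measure with mass $c_j$ at $b^j$ have equal total mass. After normalization, they are probability distributions whose moments of order less than $\ell$ agree.

As $b\to\infty$,
$$|c_j|\,b^{jp/2}=(1+o(1))\,b^{-\ell(\ell+1)/2}\;b^{jp/2-j(j-1)/2}.$$
The increments of the last exponent are $p/2-j$ for $0\le j<\ell$. They are decreasing and, by hypothesis, nonzero. Hence the exponent has a unique maximizer $j^*$, and that term dominates the sum of all the others.

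Let $V'$ follow the distribution containing $b^{j^*}$, and let $V$ follow the other one. Then $\mathbb EV'^{p/2}/\mathbb EV^{p/2}\to\infty$. Take $X=\pm\sqrt V$ and $X'=\pm\sqrt{V'}$ with uniform independent signs. Their odd moments vanish, and their even moments of order less than $m$ agree. ∎

**Proving Fact 5.5.** Convolution with a probability measure does not increase the $L_1$ norm. We may therefore take $f$ to be the standard Gaussian density $\varphi$. Differentiate the identity
$$\int\frac{\varphi(y+av)\,\varphi(y+bv')}{\varphi(y)}\,dy=e^{ab\langle v,v'\rangle}$$
$k$ times in each of $a$ and $b$, at $a=b=0$. This gives $\int\partial_v^k\varphi\;\partial_{v'}^k\varphi/\varphi=k!\langle v,v'\rangle^k$. Now apply the Cauchy–Schwarz bound $\|\psi\|_{L_1}^2\le\int\psi^2/\varphi$ to $\psi=\sum_i\partial_{v_i}^k\varphi$. ∎
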